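\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\I{\mathcal{I}}
\def\M{\mathcal{M}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\Hs{\mathcal{H}}
\def\Kd{\mathcal{K}}
\def\Sh{\mathcal{S}}
\def\Ks{K_{\rm s}}
\def\yv{\mathbf{y}}
\def\vv{\mathbf{v}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Minimal-Order Kalman Regression for\\ Arbitrary Spatio-Temporal Gaussian Processes}
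\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recursive estimation of a spatio-temporal Gaussian process from noisy samples. The Kalman representer theorem of Todescato et al.\ gives a finite-dimensional sufficient statistic when the kernel is separable, its time spectrum is rational and the sampling locations lie in a fixed finite set. We remove all three hypotheses and determine the smallest possible state. For every kernel, every sampling schedule and every $\eps\ge0$, we construct a recursive linear filter whose error variance is within a factor $1+\eps$ of the minimum, at all times and for all linear functionals of the present and future field. At each instant its dimension equals that of the smallest linear statistic with this property, even among statistics computed from the whole data record. The case $\eps=0$ contains the original theorem. For non-separable diffusive kernels sampled at fixed locations we find the exact worst-case dimension. For sensors that never stop moving we bound the dimension independently of the spatial kernel, the noise level and the length of the experiment.
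\end{abstract}

\section{Introduction}
Gaussian process (GP) regression is a standard tool for reconstructing a field from noisy samples. Its estimate combines as many kernel sections as there are measurements, and for a field that evolves in time this number grows without bound. One remedy is to give the process a state-space model and run a Kalman filter \cite{HS,SSH}. Along this line, Todescato, Carron, Carli, Pillonetto and Schenato \cite[Prop.~8]{T} proved a \emph{Kalman representer theorem}. If the kernel is separable, its time spectrum is rational of order $2r$, and all samples come from $M$ fixed locations, then a filter with $rM$ states determines the minimum variance estimate at every location and every later time. For changing locations they give a suboptimal filter, which is guaranteed to approach the optimal one only once the location set stops changing \cite[Prop.~11]{T}.

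Later work has relaxed these hypotheses in several ways. Sums of separable kernels are treated in \cite{TST}, using a conditional independence property due to O'Hagan \cite{OH} and pseudo-points for off-grid data. In \cite{HHA}, more general dynamics are projected on a basis, with an error that vanishes as the basis grows. Low-rank filters \cite{SHNT,PWCH} truncate a covariance factor at each step. There is also an older literature on filters of prescribed order \cite{BH,Aa}. For a \emph{single} batch of data the best compression is known: it is given by canonical variables \cite{Ak}, and its optimality for Bayesian linear problems is proved in \cite{Sp}. A recursive filter, however, cannot retrieve what it has discarded, and repeating the best compression at every step can cause an unbounded loss (Example~\ref{ex:greedy}). To our knowledge, none of these works determines how many states a recursive filter needs to stay within a prescribed factor $1+\eps>1$ of the optimal error. Our contributions are the following:
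\begin{itemize}
\item we prove a Kalman representer theorem for arbitrary kernels, sampling times and sampling locations. The error variance is at most $1+\eps$ times the optimal one at every step, and the state dimension is exactly the batch minimum. Thus recursion requires no extra state, and truncation errors do not accumulate;
\item for diffusive kernels with decay rates in $[a,b]$, sampled at $M$ fixed locations, we determine the exact worst-case dimension. It is at most $M\lceil\pi^{-2}\log(4b/a)\log(4+4/\eps)\rceil$;
\item for state-space models the optimal gains follow from a Riccati recursion and one eigendecomposition per step. For time-stationary kernels and uniform sampling, a stable time-invariant filter attains the optimal dimension in steady state;
\item for the kernels of \cite{T} and arbitrary sensor motion, $r$ states per location visited in a window of length $O(\log(1/\eps))$ suffice. This gives a guarantee when the location set changes infinitely often.
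\end{itemize}

Our method comes from Hankel-norm approximation \cite{AAK}. Extending subspaces on which an indefinite form is nonnegative, and applying a fixed point theorem to the extension, is the approach of Treil and Volberg \cite{TV}, who build on Iokhvidov and Ky Fan. Minimal time-varying approximations of a given causal operator in the unweighted Hankel norm are due to Dewilde and van der Veen \cite{DV}. The new step here is to express relative estimation error by a form that can only increase when the data record is extended by zeros (Lemmas~\ref{lem:criterion} and~\ref{lem:pad}).

Sections~\ref{sec:prelim} and~\ref{sec:problem} contain the background and the problem. Section~\ref{sec:main} states the main result. Sections~\ref{sec:fixed}, \ref{sec:cost} and~\ref{sec:moving} treat fixed locations, computational cost and moving locations. Section~\ref{sec:end} concludes, and the proofs are in the Appendix.

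\section{Preliminaries}\label{sec:prelim}
\subsection{GP regression}
Let the scalar $z$ and the vector $Y$ be zero-mean and jointly Gaussian, with $G=\Var[Y]>0$ and $c_z=\E[Yz]$. Then
\begin{equation}\label{eq:gp}
\widehat z(u):=\E[z|Y=u]=c_z^TG^{-1}u,\qquad \Var[z|Y]=\|z\|^2-c_z^TG^{-1}c_z,
\end{equation}
where $\|z\|^2=\E z^2$. If only $TY$ is retained, and $TGT^T=I$, the estimate and its variance become
\begin{equation}\label{eq:gpT}
\widetilde z(u):=(Tc_z)^TTu,\qquad \Var[z|TY]=\|z\|^2-|Tc_z|^2 .
\end{equation}

\subsection{Indefinite quadratic forms}
Let $J$ be a bounded self-adjoint operator on a real Hilbert space $\D$. Suppose that its spectral subspace $\D_-$ for $(-\infty,0)$ has finite dimension $n$, and let $\D_+=\D_-^\perp$. We write
\begin{equation}\label{eq:PQ}
J=P^2-Q^*Q,
\end{equation}
where $P$ is the square root of the positive part of $J$, and $Q:\D\to\R^n$ vanishes on $\D_+$ and is invertible on $\D_-$. A subspace is \emph{$J$-nonnegative} if $\langle u,Ju\rangle\ge0$ on it. The following fact is classical.

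\begin{lemma}[Extension]\label{lem:ext}
For every contraction $X:\D\to\R^n$, the map $Q-XP$ is onto and its null space is $J$-nonnegative. Every $J$-nonnegative subspace lies in such a null space. If $\D=\R^N$ and the subspace is the range of a matrix $V$, one can take $X=QV(PV)^\dagger$, where $\dagger$ denotes the pseudoinverse.
\end{lemma}

\subsection{Zolotarev numbers}
For a real monic polynomial $p$ with roots $p_1,\dots,p_r$ in the open right half-plane, let
$$
\beta_p(s)=\prod_{l=1}^r\frac{s-p_l}{s+p_l}.
$$
This function has modulus one on the imaginary axis. For $0<a<b<\infty$, let $Z_r(a,b)$ be the minimum of $\max_{[a,b]}\beta_p^2$ over all choices of $r$ positive roots, with $Z_0=1$. For the minimizer there are points $a\le\lambda_0<\dots<\lambda_r\le b$ such that \cite{W}
\begin{equation}\label{eq:alt}
\beta_p(\lambda_j)=(-1)^{r-j}Z_r(a,b)^{1/2}.
\end{equation}
Moreover \cite{BT},
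\begin{equation}\label{eq:zol}
Z_r(a,b)\le4\exp\big(-\pi^2r/\log(4b/a)\big).
\end{equation}

\section{Problem Formulation}\label{sec:problem}
Let $\X$ be any set and let $f$ be a zero-mean GP on $\X\times\R_+$ with any kernel $K(x,x',t,t')$. A \emph{schedule} is a deterministic sequence of instants $t_1<t_2<\cdots$ and of finite sets $\M(k)\subseteq\X$ with $M_k$ points. At $t_k$ we measure
$$
\yv(k)=[f(x,t_k)]_{x\in\M(k)}+\vv(k),\qquad \vv(k)\sim\mathcal N(0,\sigma^2I),\quad\sigma>0,
$$
where the noises are independent of each other and of $f$. The vector $Y_k\in\R^{N_k}$ stacks $\yv(1),\dots,\yv(k)$. The quantities to be estimated form the space
$$
\F_k=\overline{\rm span}\{f(x,t):x\in\X,\ t\ge t_k\},
$$
with closure in mean square. Besides point values it contains differences and, when they exist, averages and derivatives.

\begin{definition}[$\eps$-sufficient statistic]\label{def:suff}
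Let $\eps\ge0$. A linear statistic $TY_k$ is $\eps$-sufficient if
$$
\Var[z|TY_k]\le(1+\eps)\Var[z|Y_k]\qquad\text{for all }z\in\F_k .
$$
The smallest such $\eps$ is called its loss.
\end{definition}

A statistic with zero loss reproduces the exact posterior of the present and future field. We look for $\eps$-sufficient statistics of small dimension that can be updated without access to past data. Put
$$
G_k=\Var[Y_k],\qquad R_k=\Var[Y_k|\F_k],\qquad\text{so that}\quad\sigma^2I\le R_k\le G_k.
$$
The eigenvalues $1>\rho_{k,1}^2\ge\rho_{k,2}^2\ge\dots\ge0$ of $G_k^{-1}(G_k-R_k)$ are the squared canonical correlations between the data and $\F_k$. We set $\rho_{k,j}=0$ for $j>N_k$ and define
\begin{equation}\label{eq:n}
\theta=\frac{\eps}{1+\eps},\qquad n_k(\eps)=\#\{j:\rho_{k,j}^2>\theta\},\qquad J_k(\eps)=(1+\eps)G_k^{-1}-R_k^{-1}.
\end{equation}

\section{Minimal-Order Kalman Regression on $\X$}\label{sec:main}
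Our filter is designed by Algorithm~\ref{alg}, in which empty matrices are allowed. At each step it takes the directions of the data space that have already been discarded and enlarges them, by Lemma~\ref{lem:ext}, as far as the tolerance permits.

\begin{algorithm}[ht]
\caption{Minimal-order Kalman regression}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Tolerances $0\le\eps_1\le\eps_2\le\cdots$. The matrix $T_0$ and the state $\xi(0)$ are empty.
\FOR{$k=1,2,\dots$}
\STATE Factor $J_k(\eps_k)=P^2-Q^TQ$ as in \eqref{eq:PQ}.
\STATE Let $S=\diag(T_{k-1},I_{M_k})$, and let the columns of $V$ span $\ker S$.
\STATE Let $T=Q-QV(PV)^\dagger P$ and $T_k=(TG_kT^T)^{-1/2}T$.
\STATE Let $[A_k\ \ B_k]=T_kS^\dagger$.
\STATE Update $\xi(k)=A_k\xi(k-1)+B_k\yv(k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Optimal Kalman Representer Theorem on $\X$]\label{prop:main}
Consider any kernel, any schedule and any nondecreasing tolerances $\eps_k\ge0$. The matrices of Algorithm~\ref{alg} depend neither on the measured values nor on the schedule after $t_k$, and the following statements hold for every $k$.
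\begin{enumerate}
\item[(i)] The state $\xi(k)=A_k\xi(k-1)+B_k\yv(k)$ equals $T_kY_k$, has dimension $n_k(\eps_k)$ and is $\eps_k$-sufficient. In particular, let $\psi_k(x,t)=T_k\Cov(Y_k,f(x,t))$. For all $x\in\X$ and $t\ge t_k$, the estimate
$$
\widetilde f(x,t)=\psi_k(x,t)^T\xi(k)
$$
satisfies
\begin{equation}\label{eq:var}
\|f(x,t)-\widetilde f(x,t)\|^2=K(x,x,t,t)-|\psi_k(x,t)|^2\le(1+\eps_k)\Var[f(x,t)|Y_k].
\end{equation}
\item[(ii)] For every data record $u\in\R^{N_k}$ and every $z\in\F_k$,
\begin{equation}\label{eq:path}
|\widetilde z(u)-\widehat z(u)|^2\le\eps_k\Var[z|Y_k]\;u^TG_k^{-1}u .
\end{equation}
\item[(iii)] The dimension is minimal, even among statistics computed from all of $Y_k$. No linear statistic of smaller dimension is $\eps_k$-sufficient. No continuous statistic of smaller dimension, linear or not, admits estimates that satisfy \eqref{eq:path}.
\end{enumerate}
\end{proposition}

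Thus the whole field is represented by $n_k(\eps_k)$ basis functions, whose coefficients are the filter state. By the equality in \eqref{eq:var}, the variance reported by the filter is its true error variance. At zero tolerance, $n_k(0)$ is the rank of $G_k-R_k$. As in stochastic realization theory, this is the dimension of the span of the observed kernel sections restricted to $t\ge t_k$.

One may also prescribe the dimension $n$ instead of the tolerance. By Proposition~\ref{prop:main}, the least loss at $t_k$ of a linear statistic with $n$ entries is $e_k=\rho_{k,n+1}^2/(1-\rho_{k,n+1}^2)$. Choosing $\eps_k=\max_{j\le k}e_j$ gives the following.

\begin{corollary}[Fixed memory]
For every $n$ there is a recursive filter with at most $n$ states whose largest loss over $t_1,\dots,t_k$ equals $\max_{j\le k}e_j$, simultaneously for all $k$. No sequence of $n$-dimensional linear statistics does better on any such horizon.
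\end{corollary}

\begin{example}\label{ex:greedy}\rm
We adapt a familiar bad case for incremental singular value decompositions (see \cite{GLPW}). Let $\X=\{1,2\}$, let $f(1,\cdot)$ and $f(2,\cdot)$ be independent standard normal constants, and let $\sigma=1$. Location~1 is measured twice, and then location~2 is measured $j$ times. The nonzero squared canonical correlations are $2/3$ and $j/(j+1)$.

Consider the one-state filter that keeps the leading canonical variable of $(\xi(k-1),\yv(k))$. Each measurement at location~2 has squared correlation $1/2<2/3$ and is discarded. The ratio between its error variance and the optimal one is therefore $1+j\to\infty$. Algorithm~\ref{alg} with $\eps=2$ also uses at most one state, and its ratio never exceeds $3$.
\end{example}

\begin{remark}[Other targets]\label{rem:targets}\rm
The proof of Proposition~\ref{prop:main} uses only that the $\F_k$ are decreasing closed subspaces of a Gaussian space independent of the noise, and that $\F_k$ contains the values sampled at $t_k$. For instance, one may restrict attention to a finite space-time grid containing the schedule. Then $R_k$ is a finite Schur complement.
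\end{remark}

\section{State Dimension on a Fixed Set $\I$}\label{sec:fixed}
It remains to see when $n_k(\eps)$ is small. We use the following description of the kernel.

\begin{assumption}[Semigroup kernel]\label{ass}
There are a real Hilbert space $\Hs$, vectors $\phi_x\in\Hs$ and a strongly continuous contraction semigroup $e^{-\Lambda\tau}$ on $\Hs$ such that
$$
K(x,x',t,t')=\langle\phi_x,e^{-\Lambda(t-t')}\phi_{x'}\rangle,\qquad t\ge t'.
$$
The kernel is called diffusive with rates in $[a,b]$ if $\Lambda$ is self-adjoint with spectrum in $[a,b]$.
\end{assumption}

The kernels of \cite{T} have the form $\Ks(x,x')h(\tau)$, where $h(\tau)=He^{F\tau}\Sigma_0H^T$ for $\tau\ge0$. Here $F\in\R^{r\times r}$ is stable, $\Sigma_0>0$ and $F\Sigma_0+\Sigma_0F^T\le0$. They satisfy Assumption~\ref{ass} with
\begin{equation}\label{eq:sep}
\Hs=\Hs_{\rm s}\otimes\R^r,\qquad\phi_x=\Ks(\cdot,x)\otimes\Sigma_0^{1/2}H^T,\qquad\Lambda=-I\otimes\Sigma_0^{-1/2}F\Sigma_0^{1/2},
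\end{equation}
where $\Hs_{\rm s}$ is the reproducing kernel Hilbert space of $\Ks$. Stationary solutions of the damped stochastic heat equation have kernels
$$
\int_{\R^d}\cos\big(\omega^T(x-x')\big)\,e^{-(a+|\omega|^2)|t-t'|}\,\mu(d\omega),
$$
with $\mu$ a finite measure. These are diffusive, and in general they are not finite sums of separable kernels.

\begin{proposition}[Dimension on $\I$]\label{prop:fixed}
Let Assumption~\ref{ass} hold, and let all $\M(k)$ lie in a set $\I$ of $M$ locations. The following statements hold for every noise level, and the upper bounds hold for all $k$.
\begin{enumerate}
\item[(i)] If $p$ has degree $r$ and $\|\beta_p(\Lambda)\|^2\le\theta$, then $n_k(\eps)\le rM$.
\item[(ii)] Let $\eps>0$ and $0<a<b<\infty$. The maximum of $n_k(\eps)$ over all sets $\X$, all diffusive kernels with rates in $[a,b]$, all schedules on $M$ locations and all $k$ is exactly $M\,r(a,b,\eps)$, where
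$$
r(a,b,\eps):=\min\{r:Z_r(a,b)\le\theta\}\le\left\lceil\frac1{\pi^2}\log\frac{4b}{a}\,\log\frac4\theta\right\rceil.
$$
\item[(iii)] Let $\eps>0$, let the kernel be diffusive with rates in $[a,\infty)$, $a>0$, and let consecutive sampling instants be at least $\Delta>0$ apart. Then
$$
n_k(\eps)\le M\big(1+r(a,b_*,\eps)\big),\qquad b_*=\max\Big\{2a,\frac{\log(1/\theta)}{2\Delta}\Big\}.
$$
\end{enumerate}
\end{proposition}

In the case \eqref{eq:sep}, the characteristic polynomial of $-F$ gives $\beta_p(\Lambda)=0$, and so $n_k(0)\le rM$. Proposition~\ref{prop:main} then yields an exact filter with at most $rM$ states, whose basis functions $\psi_k(\cdot,t)$ are combinations of the sections $\Ks(\cdot,x_i)$, $x_i\in\I$. This is the representer theorem of \cite{T}.

The bounds in (ii) and (iii) involve neither the dimension of $\X$ nor the number of spatial modes. For example, if $b/a=10^4$, seven states per sensor keep every error variance within $1\%$ of the optimum, whatever the sampling times and the missing data.

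\section{Computational Complexity}\label{sec:cost}
Once the matrices and basis functions are available, an update costs $O(n_k(n_{k-1}+M_k))$ and a prediction costs $O(n_k)$, where $n_k$ is the state dimension. The design is more expensive. Given $R_k$, lines 2--5 of Algorithm~\ref{alg} cost $O(N_k^3)$, like batch regression. They do not involve the measured values, so they can be run in advance for a known schedule. We now give two cases in which this growth disappears.

First, let $f(x,t)=c(x,t)^Ts(t)+f_0(x,t)$. Here $s$ is an $m$-dimensional Gauss--Markov process with nonsingular covariance, and $f_0$ is independent of $s$ and vanishes at the sampled points. The fixed-location model of \cite{T} has this form. Following Remark~\ref{rem:targets}, let $\F_k$ be spanned by the values of $s$ and $f_0$ at times $t\ge t_k$.

\begin{proposition}[Design by a Riccati recursion]\label{prop:riccati}
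In this setting, fix $\eps>0$ such that $\theta$ is none of the countably many $\rho_{k,j}^2$. Write $s_k=s(t_k)$, $\Sigma_k=\Var[s_k|Y_k]$ and $\chi_k=(\xi(k-1),\yv(k))$. Let the rows of $[A_k\ \ B_k]$ be a basis of the negative spectral subspace of
$$
\Omega_k=\Var[\chi_k]+\Cov(\chi_k,s_k)\big((1+\eps)\Sigma_k-\Var[s_k]\big)^{-1}\Cov(s_k,\chi_k),
$$
normalized so that $\Var[\xi(k)]=I$. This filter has properties (i)--(iii) of Proposition~\ref{prop:main}. Given the transition and noise covariance matrices of $s_k$, its design costs $O((m+M_k)^3)$ per step.
\end{proposition}

The second case requires no state-space model.

\begin{proposition}[Time-invariant filter]\label{prop:steady}
Let $K$ be stationary in time, $t_k=k\Delta$ and $\M(k)=\I$. Assume that the sampled process has a bounded spectral density and that $n=\sup_kn_k(\eps)<\infty$. Then there are $A\in\R^{n\times n}$ with spectral radius less than one, $B\in\R^{n\times M}$ and $\psi:\X\times\R_+\to\R^n$ with the following property. If $\xi(0)=0$ and $\xi(k)=A\xi(k-1)+B\yv(k)$, then for all $x\in\X$ and $t\ge t_k$,
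$$
\|f(x,t)-\psi(x,t-t_k)^T\xi(k)\|\le\sqrt{(1+\eps)\Var[f(x,t)|Y_k]}+\|A^k\|\,\|f(x,t)\|.
$$
\end{proposition}

For $\eps>0$, both assumptions hold for every diffusive kernel with $a>0$, by the exponential decay of its covariance and Proposition~\ref{prop:fixed}(iii). The proof obtains $A$ and $B$ from a fixed point theorem and does not give a procedure for computing them.

\section{Adaptive Input Locations}\label{sec:moving}
Proposition~\ref{prop:main} needs no modification when the sensors move. The next result shows that its state dimension is controlled by the recent part of the schedule.

\begin{proposition}[Dimension for moving sensors]\label{prop:moving}
Let Assumption~\ref{ass} hold, and let $L>0$ satisfy $\|e^{-\Lambda L}\|^2\le\theta$. For every schedule, $n_k(\eps)$ is at most the number of scalar measurements taken in $(t_k-L,t_k]$. For the separable kernels \eqref{eq:sep} one also has
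$$
n_k(\eps)\le r\cdot\#\{\text{distinct locations visited in }(t_k-L,t_k]\}.
$$
\end{proposition}

In the separable case one can take $L=O(\log(1/\eps))$ as $\eps\to0$, with a constant that depends on $h$ alone. The guarantee \eqref{eq:var} still compares with the estimate based on \emph{all} past measurements, and it holds at every step.

The bound can be attained. Let $h(\tau)=e^{-a|\tau|}$, let distinct locations be uncorrelated with unit variance, and let every measurement use a new location. A measurement of age $u$ then contributes the squared canonical correlation $e^{-2au}/(1+\sigma^2)$. With $L=\log(1/\theta)/(2a)$, equality holds at any given $k$ for all sufficiently small $\sigma$.

\section{Conclusions \& Future Works}\label{sec:end}
For any spatio-temporal GP and any schedule, a recursive filter with relative loss $\eps$ needs exactly as many states as there are squared canonical correlations above $\eps/(1+\eps)$. Separability, rational spectra and fixed locations are one way of keeping this number bounded at $\eps=0$. At positive tolerance it is also bounded for diffusive fields at fixed locations, and for moving sensors with a bounded sampling rate when the semigroup decays. Two questions remain open: whether the optimal gains can be designed at bounded cost per step for general kernels, and what dimension is needed when the tolerance is allowed to decrease in time.

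\appendix
\section{Proofs of Propositions}

\subsection{Proof of Lemma~\ref{lem:ext}}
On $\D_-$ the map $Q-XP$ equals $Q$, so it is onto. On its null space $|Qu|=|XPu|\le\|Pu\|$, which means $\langle u,Ju\rangle\ge0$. Conversely, on a $J$-nonnegative subspace $\mathcal V$ we have $|Qu|\le\|Pu\|$. Hence $Pu\mapsto Qu$ is a well-defined contraction on $P\mathcal V$. Extend it by continuity to the closure and by zero on the orthogonal complement. This gives $X$ with $\mathcal V\subseteq\ker(Q-XP)$, and in the matrix case $X=QV(PV)^\dagger$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:main}}
\begin{lemma}[Sufficiency criterion]\label{lem:criterion}
For every $k$ and $\eps\ge0$:
\begin{enumerate}
\item[(a)] $\max\{\widehat z(u)^2:z\in\F_k,\ \Var[z|Y_k]\le1\}=u^T(R_k^{-1}-G_k^{-1})u$ for every $u$;
\item[(b)] $TY_k$ is $\eps$-sufficient if and only if $\ker T$ is $J_k(\eps)$-nonnegative, and in that case \eqref{eq:path} holds with tolerance $\eps$;
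\item[(c)] $J_k(\eps)$ has exactly $n_k(\eps)$ negative eigenvalues.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} We drop the index $k$. Define $\Gamma:\F\to\R^N$ by $\Gamma z=G^{-1/2}c_z$. Its adjoint is $\Gamma^*v=\E[v^TG^{-1/2}Y|\F]$, so
$$
I-\Gamma\Gamma^*=G^{-1/2}RG^{-1/2}.
$$
In particular $\|\Gamma\|<1$, and $\Gamma\Gamma^*$ has eigenvalues $\rho_j^2$.

(a) Let $v=G^{-1/2}u$. By \eqref{eq:gp}, $\widehat z(u)=\langle z,\Gamma^*v\rangle$ and $\Var[z|Y]=\langle z,(I-\Gamma^*\Gamma)z\rangle$. By the Cauchy--Schwarz inequality the maximum is
$$
v^T\Gamma(I-\Gamma^*\Gamma)^{-1}\Gamma^*v=v^T\big((I-\Gamma\Gamma^*)^{-1}-I\big)v=u^T(R^{-1}-G^{-1})u .
$$

(b) Only $\ker T$ matters, so assume $TGT^T=I$. Give $\R^N$ the inner product $u^TG^{-1}u'$. Then $E=I-GT^TT$ is the orthogonal projection on $\ker T$, and \eqref{eq:gp}--\eqref{eq:gpT} give $\widehat z(u)-\widetilde z(u)=\widehat z(Eu)$. For this inner product $Y$ is a standard Gaussian vector. Therefore
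$$
\Var[z|TY]-\Var[z|Y]=\E\,\widehat z(EY)^2=\max\{\widehat z(u)^2:u\in\ker T,\ u^TG^{-1}u\le1\}.
$$
It follows that $TY$ is $\eps$-sufficient if and only if
\begin{equation}\label{eq:crit}
\widehat z(u)^2\le\eps\Var[z|Y]\,u^TG^{-1}u\qquad\text{for all }z\in\F,\ u\in\ker T.
\end{equation}
By (a), this says $u^T(R^{-1}-G^{-1})u\le\eps\,u^TG^{-1}u$ on $\ker T$, which is the stated condition. Applying \eqref{eq:crit} to $Eu$, whose norm is at most that of $u$, gives \eqref{eq:path}.

(c) We have $G^{1/2}J(\eps)G^{1/2}=(1+\eps)I-(I-\Gamma\Gamma^*)^{-1}$, and $1+\eps<(1-\rho^2)^{-1}$ if and only if $\rho^2>\theta$. The claim follows from the law of inertia.\hfill$\square$

\begin{lemma}[Extension of the record by zeros]\label{lem:pad}
Let $u\in\R^{N_{k-1}}$, $\bar u=(u,0)\in\R^{N_k}$ and $0\le\eps\le\eps'$. Then
$$
\bar u^TJ_k(\eps')\bar u\ge u^TJ_{k-1}(\eps)u .
$$
\end{lemma}

\noindent\emph{Proof.} In the identity $\bar u^TG_k^{-1}\bar u=\max_w(2w^T\bar u-w^TG_kw)$, restrict $w$ to vectors whose last block is zero. This gives
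$$
\bar u^TG_k^{-1}\bar u\ge u^TG_{k-1}^{-1}u .
$$
Next, $\F_k\subseteq\F_{k-1}$, the entries of $\yv(k)-\vv(k)$ belong to $\F_{k-1}$, and $\vv(k)$ is independent of $(Y_{k-1},\F_{k-1})$. Hence
$$
R_k\ge\Var[Y_k|\F_{k-1}]=\diag(R_{k-1},\sigma^2I).
$$
Inverting, we obtain $\bar u^TR_k^{-1}\bar u\le u^TR_{k-1}^{-1}u$. The two inequalities and \eqref{eq:n} prove the lemma.\hfill$\square$

\medskip
We now show by induction that $T_k$ has $n_k(\eps_k)$ independent rows, that $\ker T_k$ is $J_k(\eps_k)$-nonnegative, and that $\xi(k)=T_kY_k$. At step $k$,
$$
\ker S=\ker T_{k-1}\times\{0\}.
$$
This subspace is trivial if $k=1$. If $k>1$, it is $J_k(\eps_k)$-nonnegative by the induction hypothesis and Lemma~\ref{lem:pad}. By Lemmas~\ref{lem:ext} and~\ref{lem:criterion}(c), the matrix $T$ of line~4 has $n_k(\eps_k)$ independent rows, and its null space is $J_k(\eps_k)$-nonnegative and contains $\ker S$. The same is true of $T_k$, and $T_kG_kT_k^T=I$. Since $\ker S\subseteq\ker T_k$, we have $T_k=T_kS^\dagger S$. Therefore
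$$
T_kY_k=[A_k\ \ B_k]\,SY_k=A_k\xi(k-1)+B_k\yv(k),
$$
which completes the induction. The construction uses only $G_j$, $R_j$ and $\eps_j$ for $j\le k$. Statements (i) and (ii) follow from Lemma~\ref{lem:criterion}(b) and \eqref{eq:gpT}.

For (iii), let $\D_-$ be the negative spectral subspace of $J_k(\eps_k)$, which has dimension $n=n_k(\eps_k)$. If $T$ has fewer than $n$ rows, then $\ker T$ contains a nonzero vector of $\D_-$, so $TY_k$ is not $\eps_k$-sufficient.

Now let $\varphi:\R^{N_k}\to\R^{n'}$ be continuous, with $n'<n$. By the Borsuk--Ulam theorem, $\varphi(u)=\varphi(-u)$ for some unit vector $u\in\D_-$. By Lemma~\ref{lem:criterion}(a), some $z\in\F_k$ satisfies $\widehat z(u)^2>\eps_k\Var[z|Y_k]\,u^TG_k^{-1}u$. An estimate based on $\varphi$ takes the same value at $u$ and $-u$, whereas $\widehat z(-u)=-\widehat z(u)$. At one of these two records it differs from $\widehat z$ by at least $|\widehat z(u)|$, and so violates \eqref{eq:path}.\hfill$\square$

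\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
\emph{A counting principle.} Fix $k$. List the scalar measurements by their locations $x_{(j)}$ and ages $u_j\ge0$, and put $\zeta_w=\sum_jw_jf(x_{(j)},t_k-u_j)$. Write $\Pi_{\mathcal V}$ for the orthogonal projection on a subspace $\mathcal V$. We have $w^T(G_k-R_k)w=\|\Pi_{\F_k}\zeta_w\|^2$ and $w^TG_kw\ge\|\zeta_w\|^2$. By the min-max principle, $n_k(\eps)\le\nu$ whenever $\nu$ homogeneous linear conditions on $w$ imply
\begin{equation}\label{eq:count}
\|\Pi_{\F_k}\zeta_w\|^2\le\theta\|\zeta_w\|^2 .
\end{equation}

By the dilation theorem \cite[Ch.~I]{NF}, there is a strongly continuous orthogonal group $U_u$ on a Hilbert space $\Kd\supseteq\Hs$ such that $\Pi_\Hs U_u\phi=e^{-\Lambda u}\phi$ for $\phi\in\Hs$ and $u\ge0$. (The real case follows by complexifying and taking the real part of the inner product.) The map $f(x,t)\mapsto U_{t_k-t}\phi_x$ preserves inner products, and we use it as an identification.

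Let $\Kd_-$ be the closed span of the spaces $U_u\Hs$, $u\ge0$. Checking on these generators gives
$$
\Pi_\Hs U_u\zeta=e^{-\Lambda u}\Pi_\Hs\zeta,\qquad\zeta\in\Kd_-,\ u\ge0.
$$
Thus $\langle U_{-u}\phi_x,\zeta\rangle=\langle U_{-u}\phi_x,\Pi_\Hs\zeta\rangle$, that is, $\Pi_{\F_k}\zeta=\Pi_{\F_k}\Pi_\Hs\zeta$ on $\Kd_-$.

If $g$ is the Laplace transform of a finite signed measure $\mu$ on $[0,\infty)$, write $g(U)=\int U_u\,\mu(du)$ and $g(\Lambda)=\int e^{-\Lambda u}\mu(du)$. Both maps are multiplicative in $g$. The last display gives $\Pi_\Hs g(U)=g(\Lambda)\Pi_\Hs$ on $\Kd_-$. If $|g|=1$ on the imaginary axis, then $g(U)$ is an isometry by the spectral theorem. For such $g$ we conclude that
\begin{equation}\label{eq:inner}
\zeta\in g(U)\Kd_-\quad\Longrightarrow\quad\|\Pi_{\F_k}\zeta\|\le\|g(\Lambda)\|\,\|\zeta\| .
\end{equation}

\emph{Upper bounds.} Let $\I=\{x_1,\dots,x_M\}$. Then
$$
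\zeta_w=\sum_{i=1}^Mg_i(U)\phi_{x_i},\qquad g_i(s)=\sum_{j:\,x_{(j)}=x_i}w_je^{-su_j}.
$$
Require each $g_i$ to vanish at the roots of $p$, with multiplicity. Since $p$ and $w$ are real, these are $rM$ real linear conditions.

Suppose that $g$ is the transform of a measure $\mu$ on $[0,u_*]$ and that $g(p_l)=0$. Then $g(s)/(s-p_l)$ is the transform of the bounded function $v\mapsto\int_{[0,v]}e^{p_l(v-u)}\mu(du)$, which vanishes for $v\ge u_*$. Hence $g(s)(s+p_l)/(s-p_l)$ is again the transform of a finite measure on $[0,u_*]$. Repeating this for each root shows that $g_i/\beta_p$ is such a transform, and its measure is real. Therefore $\zeta_w\in\beta_p(U)\Kd_-$, and \eqref{eq:count}--\eqref{eq:inner} prove (i).

For self-adjoint $\Lambda$ with spectrum in $[a,b]$ we have $\|\beta_p(\Lambda)\|\le\max_{[a,b]}|\beta_p|$. With \eqref{eq:zol}, this proves the upper bounds in (ii).

For (iii), let $p$ be the minimizer on $[a,b_*]$ of degree $r=r(a,b_*,\eps)$. Require in addition that the at most $M$ weights of $\yv(k)$ vanish. All remaining ages are at least $\Delta$, so the same argument gives $\zeta_w\in g(U)\Kd_-$ with $g(s)=e^{-s\Delta}\beta_p(s)$. Since $|\beta_p|\le1$ on $(0,\infty)$,
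$$
\|g(\Lambda)\|^2\le\max\{Z_r(a,b_*),e^{-2b_*\Delta}\}\le\theta .
$$

\emph{Lower bound in (ii).} We use the known link between scaled Cauchy matrices and Zolotarev numbers (see \cite{BT}), and realize an extremal matrix as the covariance of an estimate. Let $r=r(a,b,\eps)-1\ge0$ and $\eta^2=Z_r(a,b)>\theta$. Take $p$ and $\lambda_0,\dots,\lambda_r$ as in \eqref{eq:alt}, and set
$$
C_{ij}=\frac1{\lambda_i+\lambda_j},\qquad\pi_i=\prod_{j}(\lambda_i+\lambda_j),\qquad d_i=\frac{\pi_i}{\prod_{j\ne i}(\lambda_i-\lambda_j)},\qquad D=\diag(d_i).
$$
For a polynomial $q$ of degree at most $r$, expand $q(s)/\prod_j(s-\lambda_j)$ in partial fractions and put $s=-\lambda_i$. The result is
\begin{equation}\label{eq:cauchy}
\frac{(-1)^rq(-\lambda_i)}{\pi_i}=\sum_jC_{ij}d_j\frac{q(\lambda_j)}{\pi_j}.
\end{equation}
Thus $CD$ represents the involution $q(s)\mapsto(-1)^rq(-s)$, and $(CD)^2=I$. The sign of $d_j$ is $(-1)^{r-j}$. Taking $q=p$ in \eqref{eq:cauchy} and using \eqref{eq:alt}, we find that the positive vector $w_i=(-1)^rp(-\lambda_i)/\pi_i$ satisfies $w=\eta C|D|w$.

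Let $\Xi=\eta|D|^{1/2}C|D|^{1/2}$ and $c=|D|^{1/2}w$, so that $\Xi c=c$. The matrix $\Xi$ is positive definite, since $C$ is the Gram matrix of the functions $e^{-\lambda_it}$ in $L^2(\R_+)$. Both $\Xi$ and $c$ have positive entries, so $\|\Xi\|=1$ by Perron's theorem. From $(CD)^2=I$ we get $\Xi^{-1}=\eta^{-2}\,{\rm sgn}(D)\,\Xi\,{\rm sgn}(D)$. Consequently
\begin{equation}\label{eq:Xi}
\Xi\ge\eta^2I>\theta I .
\end{equation}

Let $s(t)\in\R^{r+1}$ have independent stationary Ornstein--Uhlenbeck components with covariances $e^{-\lambda_j|\tau|}$. Put $\Lambda=\diag(\lambda_j)$ and $o(t)=c^Ts(t)$. We claim that the estimate of $s(0)$ from $\{o(t):t\le0\}$ has covariance $\Xi$. Let $\gamma_j=(\eta|d_j|)^{1/2}$, let $W$ be a scalar Brownian motion, and define
$$
s'(t)=\int_{-\infty}^te^{-\Lambda(t-u)}\gamma\,dW(u),\qquad o'(t)=c^Ts'(t).
$$
Then $\Var[s'(0)]=\Xi$, and for $u\ge0$
$$
\E[s'(0)o'(-u)]=e^{-\Lambda u}\Xi c=e^{-\Lambda u}c=\E[s(0)o(-u)].
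$$
Multiplying by $c^T$ shows that $o'$ and $o$ have the same law. Hence the estimate of $s'(0)$ from the past of $o'$ has the same covariance as the estimate of $s(0)$ from the past of $o$. The transfer function from $W$ to $o'$ is $\sum_jc_j\gamma_j/(s+\lambda_j)$. It has positive real part on the closed right half-plane, so it is minimum phase. The past of $o'$ therefore spans the past increments of $W$, and determines $s'(0)$ exactly. This proves the claim.

By mean-square continuity, each $o(-u)$ is approximated arbitrarily well by an average of many noisy measurements taken just before $-u$. By \eqref{eq:Xi} and stationarity, there is thus a finite schedule for which $\E[s(t_k)|Y_k]$ has covariance greater than $\theta I$.

Finally, take $M$ independent copies of $s$. For each copy let $\X$ contain one sampled point, where $f=o$, and $r+1$ unsampled points, where $f$ equals the components of $s$. The kernel is diffusive with rates in $[a,b]$. The components at time $t_k$ span a subspace of $\F_k$ of dimension $M(r+1)$, on which $\|\Gamma z\|^2=\|\E[z|Y_k]\|^2>\theta\|z\|^2$ for $z\ne0$. Hence $n_k(\eps)\ge M(r+1)=M\,r(a,b,\eps)$.\hfill$\square$

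\subsection{Proof of Proposition~\ref{prop:riccati}}
Write $J=J_k(\eps)$, $G=G_k$ and $\E[s_k|Y_k]=\Theta Y_k$. By the Markov property, $R_k=\Var[Y_k|s_k]$. The computation in Lemma~\ref{lem:criterion}(a), applied to the span of $s_k$, gives $R_k^{-1}-G^{-1}=\Theta^T\Sigma_k^{-1}\Theta$. Thus $J=\eps G^{-1}-\Theta^T\Sigma_k^{-1}\Theta$. This matrix is nonsingular by the choice of $\eps$, and hence so is
$$
\eps\Sigma_k-\Theta G\Theta^T=(1+\eps)\Sigma_k-\Var[s_k].
$$
The matrix inversion lemma yields
$$
\eps J^{-1}=G+G\Theta^T\big((1+\eps)\Sigma_k-\Var[s_k]\big)^{-1}\Theta G .
$$
Write $\xi(k-1)=T_{k-1}Y_{k-1}$ and $S=\diag(T_{k-1},I)$, so that $\chi_k=SY_k$. Since $\Theta G=\Cov(s_k,Y_k)$, we obtain $\Omega_k=\eps SJ^{-1}S^T$.

We prove by induction that $T_k=[A_k\ \ B_k]S$ has $n_k(\eps)$ independent rows and that $J_k(\eps)$ is positive definite on $\ker T_k$. By Lemma~\ref{lem:pad}, or trivially if $k=1$, $J$ is positive definite on $\ker S$. So $\R^{N_k}$ is the direct sum of $\ker S$ and its $J$-orthogonal complement, which is the range of $J^{-1}S^T$. On that range the form has matrix $\Omega_k/\eps$. Hence $\Omega_k$ has exactly $n_k(\eps)$ negative eigenvalues.

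By construction $T_kJ^{-1}T_k^T<0$. The range of $J^{-1}T_k^T$ is therefore a negative definite subspace of the maximal dimension $n_k(\eps)$. Since $J$ is nonsingular, its $J$-orthogonal complement $\ker T_k$ is positive definite. This completes the induction, and Lemma~\ref{lem:criterion} gives the stated properties.

The matrix $\Sigma_k$ is propagated by the usual Riccati recursion. The joint covariance of $(s_k,\chi_k)$ follows from that of $(s_{k-1},\xi(k-1))$ and the model. As $n_k(\eps)\le m$, all these matrices have size $O(m+M_k)$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:steady}}
Extend $f$ and $\yv$ to negative times by stationarity, and let $Y=(\yv(0),\yv(-1),\dots)$. Its covariance $G$, and its conditional covariance $R$ given the field at times $t\ge0$, are bounded operators on $\D=\ell^2(\mathbb N;\R^M)$ with $\sigma^2I\le R\le G$. Let $J=(1+\eps)G^{-1}-R^{-1}$ and $\Sh u=(0,u_0,u_1,\dots)$. For bounded $T:\D\to\R^n$, the statistic $TY$ is defined in mean square, and the proof of Lemma~\ref{lem:criterion}(a),(b) applies unchanged. By stationarity, the proof of Lemma~\ref{lem:pad} gives $\Sh^*J\Sh\ge J$.

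As in Lemma~\ref{lem:criterion}(c), $\dim\D_-$ is the largest dimension of a subspace on which $\theta G-(G-R)$ is negative definite. Any such finite-dimensional subspace can be perturbed into one consisting of finitely supported sequences. Up to ordering, the finite sections of this operator are the matrices $\theta G_k-(G_k-R_k)$. Hence $\dim\D_-=\sup_kn_k(\eps)=n$.

We now use the fixed point argument of \cite{TV}. Let $\mathcal B$ be the set of contractions $X:\D\to\R^n$. It is convex, and it is compact and metrizable for pointwise convergence. The null space of $Q-XP$ consists of the vectors
$$
V_Xu=u+(Q|_{\D_-})^{-1}XPu,\qquad u\in\D_+ .
$$
Define $\Phi(X)=\{X'\in\mathcal B:(Q-X'P)\Sh V_X=0\}$. This set is convex. It is nonempty by Lemma~\ref{lem:ext}, because $\Sh$ maps $J$-nonnegative subspaces to $J$-nonnegative subspaces. If $X_j\to X$ pointwise, then $V_{X_j}u\to V_Xu$ in norm, since $\D_-$ is finite-dimensional. As the elements of $\mathcal B$ are uniformly bounded, $\Phi$ has a closed graph.

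A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex space to itself, has a fixed point \cite{Fan}. Take $X\in\Phi(X)$, and normalize $T=Q-XP$ so that $TGT^*=I$. Then $T$ is onto, $\ker T$ is $J$-nonnegative, and $\Sh\ker T\subseteq\ker T$. Hence $T\Sh=AT$ for some matrix $A$. Now $T^*(A^T)^j=(\Sh^*)^jT^*\to0$ and $T^*$ is injective, so $A^j\to0$.

Let $By=T(y,0,0,\dots)$ and $\xi^\circ(k)=T(\yv(k),\yv(k-1),\dots)$. Then $\xi^\circ(k)=A\xi^\circ(k-1)+B\yv(k)$, and so $\xi^\circ(k)-\xi(k)=A^k\xi^\circ(0)$. Put $\psi(x,\tau)=\E[\xi^\circ(0)f(x,\tau)]$. Lemma~\ref{lem:criterion}(b) gives
$$
\|f(x,t)-\psi(x,t-t_k)^T\xi^\circ(k)\|^2\le(1+\eps)\Var[f(x,t)|\yv(j),\,j\le k]\le(1+\eps)\Var[f(x,t)|Y_k].
$$
Since $\Var[\xi^\circ(0)]=I$ and $|\psi(x,t-t_k)|\le\|f(x,t)\|$, the triangle inequality finishes the proof.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:moving}}
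We use the notation of Appendix~\ref{app:fixed}; its counting principle holds for any schedule. Require the weights of all measurements of age less than $L$ to vanish. Then $\zeta_w\in U_L\Kd_-$, and \eqref{eq:inner} with $g(s)=e^{-sL}$ gives \eqref{eq:count}. This proves the first bound.

In the case \eqref{eq:sep}, dilate only the second factor, so that $\Kd=\Hs_{\rm s}\otimes\Kd_{\rm t}$ and $U_u$ acts on $\Kd_{\rm t}$. Let $\mathcal V\subseteq\Hs_{\rm s}$ be the span of the sections $\Ks(\cdot,x)$ at the locations visited in $(t_k-L,t_k]$. Decompose orthogonally
$$
\zeta_w=\zeta'+\zeta'',\qquad\zeta'=(\Pi_{\mathcal V}\otimes I)\zeta_w\in\Kd_- .
$$
The vector $\Pi_\Hs\zeta'$ lies in $\mathcal V\otimes\R^r$, so it vanishes under $r\dim\mathcal V$ linear conditions on $w$. In that case $\Pi_{\F_k}\zeta'=0$. Measurements of age less than $L$ do not contribute to $\zeta''$, so $\zeta''\in U_L\Kd_-$. By \eqref{eq:inner},
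$$
\|\Pi_{\F_k}\zeta_w\|^2=\|\Pi_{\F_k}\zeta''\|^2\le\theta\|\zeta''\|^2\le\theta\|\zeta_w\|^2 .
$$
Hence $n_k(\eps)\le r\dim\mathcal V$, which proves the second bound.\hfill$\square$

\end{document}
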